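\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\renewcommand{\t}{\theta}

\title{First-Best Profits from Prejudiced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm trains a hiring algorithm on the records of one Bayesian decision-maker. His interviews are unrecorded, and qualification is observed only for those he hired. We ask how much the best algorithm can earn when the interview is equally informative about every applicant. We assume no parametric form, no instrument, and no relation between the qualifications of different groups. If the decision-maker is prejudiced, his records determine every applicant's probability of qualification and the standard applied to each group, except for exactly one family of interviews. Under regularity conditions, profit approaches the first best at the rate attainable with no missing labels, up to a logarithm. If he is impartial and the interview is, for example, Gaussian, then no algorithm can guarantee first-best profit, even with unlimited data.
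\par\medskip\noindent\textit{Keywords: algorithmic fairness, discrimination, selective labels, identification, profit}
\end{abstract}

\section{Introduction}

A firm that automates its hiring usually learns from decisions made by people. Those people saw things that never entered the record, and they may have held a disadvantaged group to a higher standard. Two algorithms are readily available. Algorithm $s_1$ predicts qualification among past hires, and algorithm $s_2$ predicts who was hired. Rambachan and Roth (2020) show that the first reverses the prejudice in the data and that the second inherits it. Jin (2022) compares their profits. He gives conditions under which the firm prefers $s_1$ when prejudice is low and $s_2$ when it is high, so that the pursuit of profit preserves the most severe prejudice.

The question behind that comparison is which algorithm is best for a firm that holds prejudiced data, and whether the answer depends on the level of prejudice. We study this question over the class of all algorithms. One might expect prejudice to be costly to any algorithm, since it hides the labels of applicants whom the firm would like to hire. We find the opposite. An informal version of our main result is as follows.

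\begin{theorem}[Theorems \ref{main}, \ref{impartial} and \ref{rate}]
Suppose that the interview is equally informative about all applicants, and that its distribution is unknown to the firm.
\begin{enumerate}
\item If the decision-maker is prejudiced, in either direction and by any amount, the data identify the environment if and only if the interview is not exponential. A single algorithm earns first-best profit in all of these identified environments.
\item Under regularity conditions, $n$ prejudiced records per group bring the firm within $O((\log n/n)^{2/3})$ of first-best profit. Revealing all missing labels cannot improve the exponent.
\item If the decision-maker is impartial and the interview is log-concave with full support, every algorithm loses a fixed positive amount in some environment consistent with the data.
\end{enumerate}
\end{theorem}

The argument has two parts. First, the decision-maker optimizes, so his acceptance rates and success rates satisfy an envelope condition. We show that this reduces the selective labels problem from an unknown function to a single unknown number. Second, a double standard reveals that number. A prejudiced decision-maker demands the same interview performance from a strong disadvantaged applicant as from a weaker advantaged one. Such pairs can be located in the data, and the unknown interview cancels when we compare them. When $s_1$ increases with the documented signal, as Jin assumes, the result is a closed-form combination of $s_1$ and $s_2$. It neither reverses nor inherits prejudice.

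This paper is most closely related to the study of selective labels. Following Lakkaraju et al.\ (2017) and Kleinberg et al.\ (2018), the usual remedy is random assignment of cases to several decision-makers. Even with that instrument, exact identification requires extrapolation (Arnold, Dobbie and Hull, 2022) or a restriction on the unobservables (Chen, Li and Mao, 2025). Otherwise one obtains bounds (Manski, 1990; Rambachan, 2024), or assumes that labels are missing at random; Liu, Molinari and Velez (2026) treat both cases. Work on sample selection without instruments typically uses a linear outcome equation. Honor\'e and Hu (2020) find a one-dimensional identified set in such a model, and Kim and Lee (2026) obtain point identification from nonlinear selection. The closest precedent for our first step is D'Haultf\oe uille and Maurel (2013), who use a differential implication of optimal choice to identify an extended Roy model. Lu (2016) uses an envelope argument to recover private information from choices. Our description of the interview by true and false positive rates is standard (see Chan, Gentzkow and Yu, 2022). In our setting there is one decision-maker, the outcome is binary and nonparametric, and both the group and the documented signal may affect both the decision and the outcome.

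Our results also bear on outcome tests for prejudice (Becker, 1957), which face the difficulty that average outcomes do not reveal marginal standards. Anwar and Fang (2006) detect relative prejudice by comparing decision-makers. Gaebler and Goel (2024) give a sufficient condition for its sign. The threshold test of Simoiu, Corbett-Davies and Goel (2017) estimates its size with a parametric model. Under a different assumption, we identify both standards nonparametrically. We are not aware of an earlier result in which prejudice is itself the source of identification.

In Section \ref{model}, we set up the model and construct the algorithm. In Section \ref{profits}, we determine when first-best profit is attainable. In Section \ref{samples}, we turn to finite samples. Section \ref{closing} concludes.

\section{A Two-Stage Model with Two Groups}\label{model}

We use the two-stage model of Jin (2022) with two changes. The firm keeps the records of the advantaged group, and we restrict how the informativeness of the interview varies across applicants.

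\subsection{Environment and Information Structure}

Each applicant belongs to a disadvantaged group $d$ or a reference group $r$. She has a qualification $Q\in\{0,1\}$, a documented signal $\Theta$, and an undocumented signal $\Gamma$, which we call the interview. For $g\in\{d,r\}$, let $\phi_g(\t):=\P(Q=1\mid\Theta=\t,g)$.

\begin{assumption}[Documented Signal]\label{doc}
In each group, $\Theta$ has full support on $\R$, and $\phi_g$ is a continuous, strictly increasing map of $\R$ onto $(0,1)$.
\end{assumption}

The functions $\phi_d$ and $\phi_r$ are unrelated, so group membership is not an instrument. The two groups need not even present the same kind of credentials.

Given $\t$ and $g$, we take the laws of $\Gamma$ for qualified and unqualified applicants to be mutually absolutely continuous. Let $\Lambda$ be their likelihood ratio, evaluated at $\Gamma$. It measures what the interview adds to the documented signal.

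\begin{assumption}[Common Interview]\label{common}
The law $\nu$ of $\Lambda$ given $Q=0$, $\Theta=\t$ and $g$ does not depend on $(\t,g)$. It is atomless and has unbounded support.
\end{assumption}

This is our substantive restriction. The invariance holds if $\Gamma$ is independent of $(\Theta,g)$ given $Q$, in the spirit of the group-blind test of Coate and Loury (1993). It also holds for correlated Gaussian signals with a common covariance matrix and a common difference in means between the qualified and the unqualified.

The law $\nu$ lives on $(0,\infty)$ and has mean one. Conversely, every such law arises: take $\Gamma=\Lambda$, with law $\nu(d\ell)$ when $Q=0$ and $\ell\,\nu(d\ell)$ when $Q=1$. Define
\[
F(\lambda):=\nu((\lambda,\infty)),\qquad T(\lambda):=\int_{(\lambda,\infty)}\ell\,\nu(d\ell),\qquad m(\lambda):=\frac{T(\lambda)}{\lambda F(\lambda)}.
\]
Thus $T$ and $F$ are the rates at which qualified and unqualified applicants clear the cutoff $\lambda$. They are positive and continuous, with $T\ge F$, $m>1$ and $dT=\lambda\,dF$.

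\begin{defn}
The interview is \textit{exponential} if $F(\lambda)=\min\{1,(\lambda/\lambda_0)^{-\alpha}\}$ for some $\alpha>1$, where $\lambda_0=1-1/\alpha$. It is \textit{log-concave} if $\log\Lambda$ has a log-concave density under $\nu$. It is \textit{regular} if $\nu$ has a continuous density on $(0,\infty)$ and $m'<0$ everywhere.
\end{defn}

The first case arises when $\Gamma$ is exponentially distributed with a rate that depends on $Q$. We will use the identity
\begin{equation}\label{mrl}
m(\lambda)=1+\int_0^\infty e^u\,\frac{F(\lambda e^u)}{F(\lambda)}\,du.
\end{equation}
Differentiating it shows that the interview is regular whenever $\log\Lambda$ has a continuous log-concave density whose hazard rate is strictly increasing on its support. Gaussian interviews are therefore both log-concave and regular. So are gamma interviews with a common shape greater than one.

\subsection{First Stage: Human Prediction}

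The decision-maker gains $x_q$ from a qualified hire and loses $x_u$ from an unqualified one. He sees both signals and hires ($A=1$) when his posterior expected payoff exceeds $\tau_g\in(-x_u,x_q)$. By Bayes' rule, this happens when
\begin{equation}\label{rule}
\Lambda>\lambda_g(\t):=k_g\,\frac{1-\phi_g(\t)}{\phi_g(\t)},\qquad k_g:=\frac{x_u+\tau_g}{x_q-\tau_g}.
\end{equation}
We call $k_g\in(0,\infty)$ the \textit{standard} for group $g$. It is the posterior odds of qualification that he requires. Let $\rho:=k_d/k_r$. He is \textit{impartial} if $\rho=1$ and \textit{prejudiced} otherwise.

An \textit{environment} is a list $(\nu,k_d,k_r,\phi_d,\phi_r)$ that satisfies Assumptions \ref{doc} and \ref{common}. The distributions of $\Theta$ are observable, and we hold them fixed.

\subsection{Second Stage: Algorithmic Prediction}

The firm sees records $(g,\Theta,A,AQ)$ and knows none of the components of the environment. Until Section \ref{samples}, it knows the distribution of the records. This amounts to knowing the two scores
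\[
s_{1,g}(\t):=\E[Q\mid\Theta=\t,g,A=1],\qquad s_{2,g}(\t):=\E[A\mid\Theta=\t,g].
\]
Two environments are \textit{equivalent} if they generate the same scores. An environment is \textit{identified} if it is equivalent to no other.

We drop the subscript $g$ when discussing a single group, and we often regard $T$ and $F$ as functions of $\t$ through $\lambda(\t)$. As such they are nondecreasing, with limits $0$ and $1$. The rates of good and bad hires, and their ratio, are observable:
\begin{equation}\label{ab}
a:=s_1s_2=\phi T,\qquad b:=(1-s_1)s_2=(1-\phi)F,\qquad w:=\frac ab=\frac{s_1}{1-s_1}=k\,m(\lambda).
\end{equation}
The function $a$ is strictly increasing and $s_2=a+b$ is nondecreasing. Both have limits $0$ and $1$. Also, $s_2(\t)<1$ if and only if $F(\lambda(\t))<1$. All differentials below are Stieltjes differentials of continuous functions of locally bounded variation.

\begin{lemma}[Envelope Condition]\label{envelope}
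In each group,
\begin{equation}\label{env}
da-k\,db=\left(\frac a\phi+\frac{kb}{1-\phi}\right)d\phi.
\end{equation}
\end{lemma}

\begin{proof}
We have $da=T\,d\phi+\phi\,dT$ and $db=-F\,d\phi+(1-\phi)\,dF$. By \eqref{rule} and $dT=\lambda\,dF$, we have $\phi\,dT=k(1-\phi)\,dF$.
\end{proof}

Given $k$, this is a differential equation for $\phi$ with observable coefficients. No initial condition is observed, but none is needed.

\begin{theorem}\label{onenumber}
Suppose two environments generate the same $s_1$ and $s_2$ for one group, where they have components $(\nu,k,\phi)$ and $(\tilde\nu,\tilde k,\tilde\phi)$. If $\tilde k=k$, then $\tilde\phi=\phi$ and $\tilde\nu=\nu$. If $\tilde k<k$, then $\tilde\phi\le\phi$, with strict inequality exactly where $s_2<1$.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

In other words, the functions $\phi$ consistent with the records of a single group form an ordered family with one parameter. Any one of the following numbers selects the true member: the standard $k$, the base rate $\P(Q=1\mid g)$, or the value of $\phi$ at one signal where $s_2<1$. We now show that a double standard supplies the missing number.

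\begin{defn}[Twins]
The \textit{twin} of a signal $\t$ in group $d$ is the signal $t(\t)$ in group $r$ that faces the same interview cutoff: $\lambda_r(t(\t))=\lambda_d(\t)$.
\end{defn}

The map $t$ is an increasing homeomorphism of $\R$.

\begin{proposition}\label{twins}
In every environment,
\begin{equation}\label{twin}
\rho=\frac{\inf w_d}{\inf w_r},\qquad w_d(\t)=\rho\,w_r(t(\t)),\qquad \frac{a_d(\t)}{a_r(t(\t))}=\rho-(\rho-1)\phi_d(\t).
\end{equation}
In particular, suppose that $\rho\ne1$ and that $s_1$ is strictly increasing in $\t$. Then $\phi_d$ equals the observable score
\begin{equation}\label{s3}
s_3(\t):=\frac1{\rho-1}\left(\rho-\frac{s_{1,d}(\t)\,s_{2,d}(\t)}{s_{1,r}(\t')\,s_{2,r}(\t')}\right),\qquad \t':=w_r^{-1}\left(\frac{w_d(\t)}\rho\right).
\end{equation}
\end{proposition}

\begin{proof}
Each $\lambda_g$ maps onto $(0,\infty)$, so $\inf w_g=k_g\inf m$, and $1\le\inf m<\infty$. This gives the first identity. The second follows from \eqref{ab}. Twins share the value of $T$, so the left side of the third is $\phi_d(\t)/\phi_r(t(\t))$. By \eqref{rule}, the odds of $\phi_d(\t)$ are $\rho$ times the odds of $\phi_r(t(\t))$. Hence this ratio equals $\rho(1-\phi_d(\t))+\phi_d(\t)$. If $w_r$ is strictly increasing, then $\t'=t(\t)$, and \eqref{s3} follows.
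\end{proof}

For example, let $\rho=2$, and consider a disadvantaged applicant with $s_1=4/5$ and $s_2=3/8$. Her twin is the reference applicant with $s_1=2/3$. If that applicant has $s_2=3/10$, then $s_3=1/2$. The first algorithm overstates her qualification, the second understates it, and $s_3$ is exact.

\section{Profits}\label{profits}

The firm gains $v_q$ from a qualified hire and loses $v_u$ from an unqualified one. Let $\beta:=v_u/(v_q+v_u)$. We state results for group $d$; those for group $r$ are symmetric. An \textit{algorithm} is any map from the firm's data to a hiring rule $x:\R\to[0,1]$. A score $s$ corresponds to the rule that hires when $s>\beta$. The long-run average profit of a rule is $(v_q+v_u)\,\E[x(\Theta)(\phi_d(\Theta)-\beta)]$.

\begin{defn}[First Best and Regret]
The \textit{first-best profit} is that of a firm that knows the environment and hires when $\phi_d(\t)>\beta$. The \textit{regret} of a rule is its shortfall from the first best:
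\[
\Reg(x):=(v_q+v_u)\,\E\left[(\phi_d(\Theta)-\beta)^+-x(\Theta)(\phi_d(\Theta)-\beta)\right].
\]
We write $\t^\star:=\phi_d^{-1}(\beta)$ for the first-best cutoff.
\end{defn}

Our main theorem removes the monotonicity condition of Proposition \ref{twins} and finds the exact obstruction. It requires no smoothness.

\begin{theorem}\label{main}
An environment with a prejudiced decision-maker is identified if and only if its interview is not exponential.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

The firm can check both hypotheses. The decision-maker is prejudiced when $\inf w_d\ne\inf w_r$. The proof shows that the interview is exponential exactly when $s_1$ is constant on $\{s_2<1\}$. From now on, $s_3$ denotes the function $\phi_d$ that the data determine, whether or not \eqref{s3} applies.

\begin{corollary}\label{compare}
Fix $\phi_d$, $\phi_r$, $\tau_r$ and a law $\nu$ with full support on $(0,\infty)$. Then $s_3$ earns first-best profit for every $\tau_d\ne\tau_r$. Algorithm $s_1$ earns it for no $\tau_d$, and $s_2$ earns it for exactly one $\tau_d$.
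\end{corollary}

\begin{proof}
An exponential interview does not have full support, so Theorem \ref{main} applies. Full support gives $T>F$ and hence $s_1>\phi_d$. Thus $s_1$ hires on an interval below $\t^\star$. The score $s_2$ is continuous and strictly increasing in $\t$, so its regret is zero if and only if $s_2(\t^\star)=\beta$. Finally, $s_2(\t^\star)$ decreases continuously and strictly from $1$ to $0$ as $\tau_d$ increases.
\end{proof}

It remains to consider $\tau_d=\tau_r$, where \eqref{s3} divides by zero. The next result shows that no other algorithm can fill the gap. Define
\[
\Reg_0:=\frac{v_q+v_u}2\,\E\left[\min\{\phi_d(\Theta)-\beta,\ \beta-a_d(\Theta)\}^+\right].
\]
If $s_{2,d}(\t^\star)<1$, then $a_d(\t^\star)<\beta$ and so $\Reg_0>0$. This is always the case when $\nu$ has full support.

\begin{theorem}\label{impartial}
Suppose that $k_d=k_r=k$ and that the interview is log-concave. For every $\tilde k\in(0,k)$, there is an equivalent environment in which both standards equal $\tilde k$ and
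\[
a_g\le\tilde\phi_g\le a_g+\tilde k\qquad\text{for }g\in\{d,r\}.
\]
Consequently, the supremum of the regret of any algorithm over equivalent environments is at least $\Reg_0$.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

Thus impartial records cannot rule out that almost every rejected applicant was unqualified. They do not improve on the worst-case bound $\phi\ge s_1s_2$. Intuitively, an impartial decision-maker pairs each applicant with a twin who is exactly as likely to be qualified, so the second group only repeats the information in the first.

\begin{remark}
The construction behind Theorem \ref{impartial} works one group at a time. It therefore also shows that Theorem \ref{main} fails if the firm discards the reference group, or if the two groups may have unrelated interviews. The construction relies on the firm's ignorance of $\nu$. A firm that knew $\inf m=1$, as holds for Gaussian interviews, could set $k=\inf w$ and apply Theorem \ref{onenumber}.
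\end{remark}

\section{Finite Samples}\label{samples}

Formula \eqref{twin} reads $\rho$ from an infimum. For a regular interview, this infimum is approached among applicants who are almost never hired. That suggests identification at infinity (Chamberlain, 1986), which is known for slow rates of learning. In fact, the envelope condition lets us dispense with the tails.

\begin{theorem}\label{stable}
Fix a regular $\nu$, standards $k_d\ne k_r$, and $\epsilon\in(0,1/2)$. There exist $\epsilon'>0$ and $C<\infty$ such that, for all $\phi_d,\phi_r$ and every other environment $(\tilde\nu,\tilde k_d,\tilde k_r,\tilde\phi_d,\tilde\phi_r)$,
\[
\sup_{\epsilon\le\phi_d\le1-\epsilon}|\tilde\phi_d-\phi_d|+\min\{1,|\tilde k_d-k_d|\}
\le C\max_g\sup_{\epsilon'\le\phi_g\le1-\epsilon'}\left(|\tilde a_g-a_g|+|\tilde b_g-b_g|\right).
\]
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

The other environment need not be regular or prejudiced. Thus a bounded range of signals suffices, and errors in the two scores on that range are magnified by at most a constant.

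Now suppose that the firm has $n$ independent records from each group. Say that an environment \textit{fits} if, for each group and each interval $I$ containing $N_I$ of that group's signals,
\begin{equation}\label{fit}
\Big|\sum_{\t_i\in I}\big(A_iQ_i-\tilde a_g(\t_i)\big)\Big|\le\sqrt{2N_I\log n},\qquad
\Big|\sum_{\t_i\in I}\big(A_i-\tilde s_{2,g}(\t_i)\big)\Big|\le\sqrt{2N_I\log n}.
\end{equation}
Constraints of this kind come from shape-restricted regression (D\"umbgen, 2003). The firm picks any environment that fits and hires when $\tilde\phi_d>\beta$. If none fits, it hires no one. This rule has no tuning parameter, and the firm does not need to know $\epsilon'$.

\begin{theorem}\label{rate}
Suppose that the decision-maker is prejudiced and the interview is regular. Suppose also that each $\phi_g(\Theta)$ has a density bounded away from zero and infinity on compact subsets of $(0,1)$. With probability at least $1-C/n^2$, the true environment fits, and every environment that fits satisfies
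\[
\Reg\big(\mathbf 1\{\tilde\phi_d>\beta\}\big)\le C\left(\frac{\log n}n\right)^{2/3},\qquad
\max_g|\tilde k_g-k_g|\le C\left(\frac{\log n}n\right)^{1/3}.
\]
The constant $C$ depends only on $\nu$, the standards, the firm's payoffs and the density bounds.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

Our last result shows that the exponent is sharp, and that a faint prejudice is useful only in a large sample.

\begin{proposition}\label{lower}
\begin{enumerate}
\item Fix a regular $\nu$ and standards with $F(k_d(1-\beta)/\beta)<1$, and let $\Theta$ be atomless. Suppose the firm knows $\nu$ and the standards and sees every $Q_i$. There is $c>0$ such that, for large $n$, every algorithm has expected regret at least $cn^{-2/3}$ for some $\phi_d$ under which the density of $\phi_d(\Theta)$ lies in $[2/3,2]$.
\item Suppose that labels are selective, that $\log\Lambda$ is Gaussian with variance $\sigma^2$, and that $n(\log\rho)^2\le\sigma^2$. Then the supremum of the expected regret of any algorithm, over this environment and the impartial ones, is at least $\Reg_0/2$.
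\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix C.
\end{proof}

\section{Closing Remarks}\label{closing}

A firm confined to $s_1$ and $s_2$ may find it profitable to pass on the prejudice of an earlier era. With a common interview that is not exponential, this conflict disappears once the firm can combine the two scores. The most profitable algorithm assigns each applicant her true probability of qualification, and the same computation shows an auditor the standard that was applied to each group. This does not offset the harm done to the applicants of the first stage. It does suggest that a biased record should be kept with its group labels intact. The proofs use only the fact that the standards differ, so the two groups could equally be two hiring seasons with different applicant pools.

Several questions remain open. Our results require a common interview and a decision-maker who reads both signals correctly. The constants in Theorem \ref{stable} come from an argument by contradiction and are not explicit, and we do not give a fast method for solving \eqref{fit}. It would also be valuable to know which level of prejudice is the most informative at a given sample size, since a small gap between the standards is hard to exploit and a large one leaves few labels.

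\section*{Appendix}

\subsection*{Appendix A: Proofs from Section \ref{model}}

\begin{proof}[Proof of Theorem \ref{onenumber}]
Write $p=\phi$ and $q=1-\phi$, and use tildes for the second environment. Since $b=qF=\tilde q\tilde F$, the function
\[
z:=\log(q/\tilde q)=\log(\tilde F/F)
\]
tends to $0$ as $\t\to\infty$. It has the sign of $\tilde p-p$. We compute $da-\tilde k\,db$ in each environment, as in Lemma \ref{envelope}:
\[
(\tilde T+\tilde k\tilde F)\,d\tilde p=da-\tilde k\,db=(T+\tilde kF)\,dp+(k-\tilde k)q\,dF.
\]
Let $H:=\tilde q(\tilde T+\tilde k\tilde F)=\tilde q\tilde T+\tilde kb>0$. Then
\[
dz=\frac{d\tilde p}{\tilde q}-\frac{dp}q=\frac{qT-\tilde q\tilde T}{qH}\,dp+(k-\tilde k)\frac qH\,dF.
\]
Since $T=a/p$ and $\tilde T=a/\tilde p$, we have
\[
qT-\tilde q\tilde T=\frac{a(\tilde p-p)}{p\tilde p}=\frac{a\tilde q\,(e^z-1)}{p\tilde p}.
\]
Hence $dz=cz\,dp+(k-\tilde k)(q/H)\,dF$ for a positive continuous function $c$.

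Fix $\t_0$. For $\t\ge\t_0$, let $\omega(\t):=\exp(-\int_{\t_0}^\t c\,dp)\in(0,1]$. Then $d(\omega z)=(k-\tilde k)(\omega q/H)\,dF$, and $\omega z\to0$ as $\t\to\infty$. Therefore
\[
z(\t_0)=\lim_{\t\to\infty}\,(\tilde k-k)\int_{\t_0}^\t\frac{\omega q}H\,dF.
\]
The measure $dF$ is nonnegative. It has positive mass on $(\t_0,\infty)$ exactly when $s_2(\t_0)<1$. This proves the claims about $\tilde\phi$. If $\tilde k=k$, the two cutoff functions $\lambda(\t)$ agree, and $F=b/q$ then gives $\tilde\nu=\nu$.
\end{proof}

\subsection*{Appendix B: Proofs from Section \ref{profits}}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\lambda_0\ge0$ be the infimum of the support of $\nu$, and let
\[
U_g:=\{\t:s_{2,g}(\t)<1\}=\{\t:\lambda_g(\t)>\lambda_0\}.
\]
Then $U_d=(-\infty,\t_0)$ for some $\t_0\le\infty$.

We first show that $w_d$ is constant on $U_d$ if and only if the interview is exponential. If $m$ equals a constant $\mu>1$ on $(\lambda_0,\infty)$, then $T=\mu\lambda F$ there. Combined with $dT=\lambda\,dF$, this gives $d\log F=-\alpha\,d\log\lambda$, where $\alpha=\mu/(\mu-1)$. Since $F\le1$, we must have $\lambda_0>0$. Continuity gives $F(\lambda_0)=T(\lambda_0)=1$, so $\lambda_0=1/\mu=1-1/\alpha$. Conversely, integration shows that an exponential interview has $m=\alpha/(\alpha-1)$ on $(\lambda_0,\infty)$.

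\textit{Sufficiency.} Suppose that the interview is not exponential, and consider an equivalent environment with twin map $\tilde t$. By \eqref{twin}, it has the same $\rho$, and
\[
w_r\circ t=w_d/\rho=w_r\circ\tilde t.
\]
Both twin maps carry the observable set $U_d$ onto the observable set $U_r$. Hence $\psi:=t^{-1}\circ\tilde t$ is an increasing bijection of $U_d$, and $w_d\circ\psi=w_d$.

The limit of $w_d$ as $\t\uparrow\t_0$ exists. It equals $w_d(\t_0)$ if $\t_0$ is finite and $+\infty$ otherwise. Since $w_d$ is not constant on $U_d$, it takes some value there that differs from this limit. By continuity, the set of points of $U_d$ with that value has a largest element $\t_1$. The increasing map $\psi$ sends this set onto itself, so it fixes $\t_1$. Thus $t(\t_1)=\tilde t(\t_1)$.

Since $\rho\ne1$, the third identity in \eqref{twin} gives $\tilde\phi_d(\t_1)=\phi_d(\t_1)$. Because $s_{2,d}(\t_1)<1$, Theorem \ref{onenumber} rules out both $\tilde k_d<k_d$ and $\tilde k_d>k_d$. Hence $\tilde k_d=k_d$, $\tilde\phi_d=\phi_d$ and $\tilde\nu=\nu$. Finally, $\tilde k_r=\tilde k_d/\rho=k_r$, and Theorem \ref{onenumber} gives $\tilde\phi_r=\phi_r$.

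\textit{Necessity.} Suppose that the interview is exponential, and let $\mu=1/\lambda_0$. Where $\lambda_g\ge\lambda_0$, we have $b_g=a_g/(k_g\mu)\le1-a_g$. Elsewhere, $b_g=1-a_g$ and $w_g=k_g/\lambda_g\ge k_g\mu$. Therefore
\begin{equation}\label{broken}
b_g=\min\{a_g/(k_g\mu),\ 1-a_g\}.
\end{equation}
Take an exponential interview with parameter $\tilde\mu\ne\mu$, and set $\tilde k_g:=k_g\mu/\tilde\mu$. The map $p\mapsto p\,\tilde T(\tilde k_g(1-p)/p)$ is an increasing homeomorphism of $(0,1)$. So there is a function $\tilde\phi_g$ satisfying Assumption \ref{doc} for which $\tilde a_g=a_g$. By \eqref{broken}, $\tilde b_g=b_g$. This environment is equivalent to the original and different from it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{impartial}]
We regard $\lambda,T,F,a,b$ and $w$ as functions of $p=\phi_g(\t)\in(0,1)$. Because $k_d=k_r$, these functions are the same for both groups. They are locally Lipschitz, since a log-concave density is bounded. Primes denote derivatives in $p$, which exist almost everywhere.

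\textit{Step 1: Consequences of log-concavity.} Let $B:=b/(1-a)$, so that
\[
\frac1B=\frac1F+k\,\frac{1-T}{\lambda F}.
\]
Let $f_0$ be the density of $\log\Lambda$ under $\nu$, and let $f_1(l):=e^lf_0(l)$. For $l=\log\lambda$ in the interior of the support,
\[
\frac{1-T}{\lambda F}=\int_0^\infty\frac{f_1(l-u)}{f_1(l)}\,du\ \bigg/\int_0^\infty\frac{f_0(l+u)}{f_0(l)}\,du.
\]
Both densities are log-concave, so the numerator is nondecreasing in $l$ and the denominator is nonincreasing. Below the support, the left side is zero. Hence $B$ is nondecreasing in $p$. Since $1-T\le\lambda(1-F)$, we also have $B\to1$ as $p\to1$. Finally, the survival function of $\log\Lambda$ is log-concave, so $m$ is nonincreasing in $\lambda$ by \eqref{mrl}. Thus $w$ stays bounded as $p\to0$.

\textit{Step 2: Solving the envelope condition with standard $\tilde k$.} Consider the equation
\begin{equation}\label{ode}
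y'=G(p,y):=\frac{a'-\tilde kb'}{a/y+\tilde kb/(1-y)}.
\end{equation}
On $(0,1)^2$, the function $G$ is measurable in $p$, locally bounded, and locally Lipschitz in $y$. Its numerator equals $T+\tilde kF+(k-\tilde k)(1-p)F'$, so $G>0$ and $G(p,p)\ge1$. The inequality $B'\ge0$ says that $-b'\le Ba'$, so
\[
G(p,a)=\frac{a'-\tilde kb'}{1+\tilde kB}\le a'.
\]
Take $p_j\uparrow1$, and solve \eqref{ode} backward from $y(p_j)=p_j$. By Gronwall's inequality, a solution that is above $p$ or below $a$ at some point remains so to the right of that point. Hence our solution satisfies $a\le y\le p$, and it exists on all of $(0,p_j]$. These solutions are locally uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and dominated convergence, a subsequence converges to a solution $y$ on $(0,1)$ with $a\le y\le p$. This $y$ is an increasing homeomorphism of $(0,1)$.

\textit{Step 3: Constructing the interview.} Define
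\[
\tilde T:=a/y,\qquad \tilde F:=b/(1-y),\qquad \tilde\lambda:=\tilde k(1-y)/y.
\]
Equation \eqref{ode} says that $\tilde T'=\tilde\lambda\tilde F'$, so these two derivatives have the same sign. Since $y\ge a$,
\[
y(\log\tilde T)'+(1-y)(\log\tilde F)'=y\frac{a'}a+(1-y)\frac{b'}b\ge(1-y)\left(\frac{a'}{1-a}+\frac{b'}b\right)=(1-y)(\log B)'\ge0.
\]
Hence $\tilde T$ and $\tilde F$ are nondecreasing in $p$. From $B\le\tilde F\le F$, we see that $\tilde F$ is positive and has limits $0$ and $1$. As a function of $\tilde\lambda$, it is therefore the survival function of an atomless law $\tilde\nu$ on $(0,\infty)$ with unbounded support. Integrating $\tilde T'=\tilde\lambda\tilde F'$ gives
\[
\tilde T=c+\int_{(\tilde\lambda,\infty)}\ell\,\tilde\nu(d\ell),\qquad c:=\lim_{p\to0}\tilde T.
\]
Now $\tilde T=(w/\tilde k)\tilde\lambda\tilde F\le(w/\tilde k)(\tilde T-c)$. The right side tends to $0$ as $p\to0$ by Step 1, so $c=0$. Since $T\le\tilde T\le1$, letting $p\to1$ shows that $\tilde\nu$ has mean one.

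With $\tilde\phi_g:=y\circ\phi_g$, we have built an environment that generates $a_g$ and $b_g$. Moreover, $y-a=y(1-\tilde T)\le y\tilde\lambda\le\tilde k$.

\textit{Step 4: Regret.} An algorithm selects the same rule in both environments. At a signal with $\tilde\phi_d<\beta<\phi_d$, hiring is a mistake in one of them and rejecting is a mistake in the other. So for every rule $x$,
\begin{equation}\label{sum}
\Reg(x)+\tilde\Reg(x)\ge(v_q+v_u)\,\E\left[\min\{\phi_d(\Theta)-\beta,\ \beta-\tilde\phi_d(\Theta)\}^+\right].
\end{equation}
The right side tends to $2\Reg_0$ as $\tilde k\to0$.
\end{proof}

\subsection*{Appendix C: Proofs from Section \ref{samples}}

\begin{proof}[Proof of Theorem \ref{stable}]
The statement is unchanged if we relabel each group's signals by an increasing homeomorphism. We may therefore take $\phi_g(\t)=e^\t/(1+e^\t)$ in both groups. Then $a_g$ and $b_g$ are continuously differentiable, $w_g'>0$, and $t(\t)=\t-\log\rho$. Primes now denote derivatives in $\t$.

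Suppose the theorem fails. Then there is a sequence of environments, indexed by $j$, for which the left side of the inequality exceeds $j\delta_j$, where
\[
\delta_j:=\max_g\sup_{[-j,j]}\left(|a_g^j-a_g|+|b_g^j-b_g|\right).
\]
The left side is at most $2$, so $\delta_j\to0$. We obtain a contradiction by showing that the left side is $O(\delta_j)$. Let $\rho_j$ and $t_j$ be the ratio of standards and the twin map of environment $j$. All error terms below are uniform on each compact set of signals, for large $j$.

\textit{Step 1: $\rho_j\to\rho$.} By \eqref{twin}, the ratio $a_d^j/(a_r^j\circ t_j)$ lies between $1$ and $\rho_j$, and $b_d^j/(b_r^j\circ t_j)$ lies between $1/\rho_j$ and $1$.

Suppose that $\rho_j\to\infty$ along a subsequence, and fix $\t$. Then
\[
b_r^j(t_j(\t))\ge b_d^j(\t)\to b_d(\t)>0,\qquad a_r^j(t_j(\t))\le w_d^j(\t)/\rho_j\to0.
\]
The functions $a_r^j$ are increasing and converge pointwise to a positive limit, so $t_j(\t)\to-\infty$. The functions $s_{2,r}^j$ are nondecreasing and converge pointwise to a limit that vanishes at $-\infty$. Hence $b_r^j(t_j(\t))\le s_{2,r}^j(t_j(\t))\to0$, a contradiction. Exchanging the groups rules out $\rho_j\to0$.

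It follows that, on a compact set $K$, both $a_r^j\circ t_j$ and $b_r^j\circ t_j$ are bounded away from $0$. Since $a\le1-b$, the former is also bounded away from $1$. By monotonicity, the sets $t_j(K)$ then lie in a fixed compact set. Thus \eqref{twin} gives
\begin{equation}\label{approx}
w_r(t_j(\t))=w_d(\t)/\rho_j+O(\delta_j).
\end{equation}
Any limit point $\rho^*$ of $(\rho_j)$ therefore satisfies $\inf w_r\le w_d(\t)/\rho^*$ for all $\t$, which means $\rho^*\le\rho$. Exchanging the groups gives $\rho^*\ge\rho$.

\textit{Step 2: Expanding $\phi_d^j$.} From here on, unsubscripted symbols refer to group $d$, and we write $p=\phi_d$, $q=1-p$ and $e_j:=\rho_j-\rho$. Define
\[
\Phi(\t,\varrho):=\frac1{\varrho-1}\left(\varrho-\frac{a(\t)}{a_r\big(w_r^{-1}(w(\t)/\varrho)\big)}\right).
\]
The range of $w_r$ is open and $\rho\ne1$. So $\Phi$ is defined and continuously differentiable near $K\times\{\rho\}$ for every compact $K$. By \eqref{twin} and \eqref{approx}, we have $p=\Phi(\cdot,\rho)$ and $p^j=\Phi(\cdot,\rho_j)+O(\delta_j)$. With $\eta:=(1-\rho)\,\partial_\varrho\Phi(\cdot,\rho)$, this gives
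\begin{equation}\label{expand}
p^j-p=\frac{e_j}{1-\rho}\,\eta+o(|e_j|)+O(\delta_j).
\end{equation}

To compute $\eta$, let $\bar p:=\phi_r\circ t$, $\bar q:=1-\bar p$ and $\bar a:=\bar pT$. Differentiating $\Phi$ and using $a/(\rho\bar a)=q/\bar q$, we get
\[
\eta=\frac q{\bar q}\,\frac{(\log\bar a)'}{(\log w)'}-q.
\]
Here $(\log\bar a)'=\bar q+T'/T$ and $(\log w)'=1+T'/T-F'/F$. Also, $(\bar p/\bar q)T'=k_rF'$ by \eqref{rule}. Substituting, and then using $qw/p=T/F$, we find
\begin{equation}\label{eta}
\eta=\frac{qw}{w'}\left(\frac1F+\frac{k_r}T\right)F'\ge0,\qquad \frac{\eta\,w'}p=\left(\frac TF+k_r\right)\frac{F'}F.
\end{equation}

\textit{Step 3: Linearizing the envelope condition.} Fix a compact interval. Integrals are over this interval, and $[\,\cdot\,]$ denotes the increment across it. Put
\[
\J(a,p):=[a]-\int a\,d\log p,\qquad \langle a,u\rangle:=[au]-\int u\,da.
\]
Lemma \ref{envelope} says that $\J(a,p)=k\J(b,q)$, and likewise in environment $j$. Note that $\J(b,q)=\int q\,dF$. Integration by parts gives
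\[
\J(a^j,p^j)-\J(a,p)=[a^j-a]-\int(a^j-a)\,d\log p^j-\langle a,\log(p^j/p)\rangle.
\]
The first two terms are $O(\delta_j)$, because $\log p^j$ is monotone and uniformly bounded on the interval. The last term is a bounded linear functional of $\log(p^j/p)$ in the supremum norm. The same statements hold for $(b,q)$. Since
\[
(k^j-k)\,\J(b^j,q^j)=\J(a^j,p^j)-k\J(b^j,q^j),
\]
the expansion \eqref{expand} yields
\begin{equation}\label{linear}
(k^j-k)\left(\int q\,dF+o(1)\right)=\frac{e_j}{\rho-1}\Big(\langle a,\eta/p\rangle+k\langle b,\eta/q\rangle\Big)+o(|e_j|)+O(\delta_j).
\end{equation}
Choosing an interval on which $F$ is not constant, we see that $k^j-k=O(|e_j|+\delta_j)$. In view of \eqref{expand}, it only remains to prove that $e_j=O(\delta_j)$.

\textit{Step 4: The linearized condition cannot hold.} If $e_j$ is not $O(\delta_j)$, we pass to a subsequence along which $e_j\ne0$, $\delta_j/e_j\to0$, and $(k^j-k)/e_j$ converges. Divide \eqref{linear} by $e_j$ and take limits. We obtain a single constant $c$ such that, on every compact interval,
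\[
\langle a,\eta/p\rangle+k\langle b,\eta/q\rangle=c\int q\,dF.
\]
Let $M:=\eta\,(w/p+k/q)$, which is nonnegative by \eqref{eta}. The last display says that $bM$ is continuously differentiable, with
\[
(bM)'=\frac\eta p\,a'+\frac{k\eta}q\,b'+cb\,\frac{F'}F.
\]
We subtract $b'M$, use $a'-wb'=bw'$, and apply \eqref{eta}. This gives
\[
M'=\frac{\eta\,w'}p+c\,\frac{F'}F=\left(\frac TF+k_r+c\right)(\log F)'.
\]
As $\t\to-\infty$, we have $T/F\ge\lambda\to\infty$. So there is a $\t_0$ below which the factor in parentheses is at least $1$. Since $(\log F)'\ge0$, for $\t<\t_0$ we have
\[
M(\t)\le M(\t_0)+\log F(\lambda(\t))-\log F(\lambda(\t_0)).
\]
The right side tends to $-\infty$ as $\t\to-\infty$. This contradicts $M\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
By enlarging $C$, we may assume that $n$ is large. Condition on the signals. There are at most $4n^2$ distinct nontrivial inequalities in \eqref{fit}. By Hoeffding's inequality, the true environment violates each with probability at most $2n^{-4}$. It therefore fits with probability at least $1-8/n^2$.

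Fix $\epsilon<\min\{\beta,1-\beta\}$, and take $\epsilon'$ from Theorem \ref{stable}, applied to both groups. Label signals by $p=\phi_g(\t)$, and let $h:=(\log n/n)^{1/3}$. Divide $[\epsilon'/2,1-\epsilon'/2]$ into cells of length between $h$ and $2h$. By the Chernoff bound, there is $c>0$ such that, with probability $1-O(n^{-2})$, every cell contains at least $cnh$ signals from each group. We work on the intersection of these two events.

Take any environment that fits. On each cell, the sample averages of $\tilde a_g$ and $a_g$ differ by at most $2\sqrt{2\log n/(cnh)}=O(h)$. Let $p\in[\epsilon',1-\epsilon']$. Since $\tilde a_g$ is increasing, $\tilde a_g(p)$ lies between its sample averages on the two cells adjacent to the cell containing $p$. Since $a_g$ is Lipschitz on $[\epsilon'/2,1-\epsilon'/2]$, we get $|\tilde a_g(p)-a_g(p)|=O(h)$. The same argument applies to $s_{2,g}$, and so the bound also holds for $b_g=s_{2,g}-a_g$.

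Theorem \ref{stable} now gives $|\tilde k_g-k_g|=O(h)$, and $|\tilde\phi_d-\phi_d|=O(h)$ where $\epsilon\le\phi_d\le1-\epsilon$. Because $\tilde\phi_d$ is increasing, the firm's rule differs from the first-best rule only where $|\phi_d-\beta|=O(h)$. This set has probability $O(h)$, and each mistake on it costs $O(h)$. The regret is therefore $O(h^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
We use Le Cam's two-point argument (see Tsybakov, 2009). Suppose that the regrets of every rule in two environments sum to at least $S$, and that the Kullback--Leibler divergence between the two samples is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence the expected regrets of any algorithm sum to at least $S/2$.

For the first claim, label the signals of group $d$ by their quantile $u\in(0,1)$. For small $h>0$, let
\[
\phi_\pm(u):=u\pm\tfrac12\,(h-|u-\beta|)^+.
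\]
The slopes lie in $[1/2,3/2]$, so the density condition holds. Where $|u-\beta|\le h/6$, we have $\phi_+\ge\beta+h/4$ and $\phi_-\le\beta-h/4$. So we may take $S=(v_q+v_u)h^2/12$. The four conditional probabilities of $(Q,A)$ are positive and continuously differentiable functions of $\phi_d$ near $\beta$. Thus the divergence between the samples is $O(nh^3)$. Taking $h$ to be a small multiple of $n^{-1/3}$ proves the claim.

For the second claim, replace $k_r$ by $k_d$. A record from group $r$ is a fixed function of $(\Theta,Q,\log\Lambda-\log k_r)$. Given the first two coordinates, the third is Gaussian with variance $\sigma^2$, and the replacement shifts it by $\log\rho$. So the divergence between the samples is at most $n(\log\rho)^2/(2\sigma^2)\le1/2$. The same bound holds for every environment equivalent to this impartial one. Regret depends on the environment only through $\phi_d$, so \eqref{sum} lets us take $S$ arbitrarily close to $2\Reg_0$.
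\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anwar, S. and H. Fang (2006). An alternative test of racial prejudice in motor vehicle searches: Theory and evidence. \textit{American Economic Review} 96(1).

Arnold, D., W. Dobbie and P. Hull (2022). Measuring racial discrimination in bail decisions. \textit{American Economic Review} 112(9).

Becker, G. S. (1957). \textit{The Economics of Discrimination}. University of Chicago Press.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \textit{Journal of Econometrics} 32(2).

Chan, D. C., M. Gentzkow and C. Yu (2022). Selection with variation in diagnostic skill: Evidence from radiologists. \textit{Quarterly Journal of Economics} 137(2).

Chen, J., Z. Li and X. Mao (2025). Learning with selectively labeled data from multiple decision-makers. \textit{ICML}. arXiv:2306.07566.

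Coate, S. and G. C. Loury (1993). Will affirmative-action policies eliminate negative stereotypes? \textit{American Economic Review} 83(5).

D'Haultf\oe uille, X. and A. Maurel (2013). Inference on an extended Roy model, with an application to schooling decisions in France. \textit{Journal of Econometrics} 174(2).

D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \textit{Bernoulli} 9(3).

Gaebler, J. D. and S. Goel (2024). A simple, statistically robust test of discrimination. arXiv:2407.06539.

Honor\'e, B. E. and L. Hu (2020). Selection without exclusion. \textit{Econometrica} 88(3).

Jin, D. J. (2022). Average profits of prejudiced algorithms. arXiv:2212.00578.

Kim, D. and Y. J. Lee (2026). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

Kleinberg, J., H. Lakkaraju, J. Leskovec, J. Ludwig and S. Mullainathan (2018). Human decisions and machine predictions. \textit{Quarterly Journal of Economics} 133(1).

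Lakkaraju, H., J. Kleinberg, J. Leskovec, J. Ludwig and S. Mullainathan (2017). The selective labels problem: Evaluating algorithmic predictions in the presence of unobservables. \textit{KDD}.

Liu, Y., F. Molinari and A. Velez (2026). Identification and inference for algorithmic frontiers with selective labels. arXiv:2606.14977.

Lu, J. (2016). Random choice and private information. \textit{Econometrica} 84(6).

Manski, C. F. (1990). Nonparametric bounds on treatment effects. \textit{American Economic Review} 80(2).

Rambachan, A. (2024). Identifying prediction mistakes in observational data. \textit{Quarterly Journal of Economics} 139(3).

Rambachan, A. and J. Roth (2020). Bias in, bias out? Evaluating the folk wisdom. \textit{FORC}. arXiv:1909.08518.

Simoiu, C., S. Corbett-Davies and S. Goel (2017). The problem of infra-marginality in outcome tests for discrimination. \textit{Annals of Applied Statistics} 11(3).

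Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

\endgroup
\end{document}
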